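\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\nn}{\mathbf n}
\newcommand{\dd}{\mathbf d}
\newcommand{\G}{\mathbb G}
\newcommand{\stoc}{\mathbb S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\coe}{coe}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\supp}{supp}

\title{\LARGE \bf On Classifying the Graphical Consensus Seminorms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A submultiplicative consensus seminorm is called graphical if the graph of an $n\times n$ stochastic matrix determines whether the matrix is a contraction. The standard example is the coefficient of ergodicity, and it is known that a graphical seminorm can contract only scrambling matrices. This paper determines which properties of a graph can be tested by such a seminorm. It is shown that the graphical seminorms are exactly the submultiplicative consensus seminorms lying between the coefficient of ergodicity and the metric $\infty$-seminorm, and the sets of graphs which they contract are characterized by three combinatorial conditions. There is just one such set if and only if $n\le5$, and their number grows as $2^{2^{n^2-\Theta(n\log n)}}$. A second group of results concerns products. In every graphical seminorm, the least length at which all products of stochastic matrices with positive diagonals and rooted graphs are contractions is $n-1$, and for Sarymsakov matrices it is at most $2n-3$. Among submultiplicative consensus seminorms, the graphical ones are exactly those for which one length serves all compact convergent sets.
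\end{abstract}

\section{INTRODUCTION}

The convergence rate of a linear consensus process is often bounded by finding a seminorm in which its update matrices are contractions, that is, have seminorm less than one. The best known choice is the coefficient of ergodicity
\[
\coe(M)=\tfrac12\max_{i,j\in\nn}\sum_{k\in\nn}|m_{ik}-m_{jk}|,\qquad \nn=\{1,\dots,n\},
\]
defined on the space $\mathcal M$ of real $n\times n$ matrices with equal row sums. A stochastic matrix is a contraction in it exactly when the matrix is scrambling\footnote{A stochastic matrix is \emph{scrambling} if every two of its rows have a positive entry in a common column.}, so contraction can be checked without knowing the weights.

Ofir and Morse~\cite{OM} call a consensus seminorm \emph{graphical} if the graph of a stochastic matrix determines whether the matrix is a contraction. They prove that a graphical submultiplicative consensus seminorm contracts only scrambling matrices. The set of graphs which such a seminorm contracts will be called its \emph{contraction class}. This paper asks which sets of graphs are contraction classes.

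Two earlier results bear on the question. K\"uhne and Rhodius~\cite{KR} proved that $\coe$ is the only ergodicity coefficient induced by a vector norm which is at most one on all stochastic matrices. This might suggest that there is only one class. However, consensus seminorms need not be induced. Ofir, Liu, Morse and Anderson~\cite{OLMA} studied the metric seminorm
\[
\mu(M)=\min_{c\in\R^{1\times n}}\|M-\one c\|_\infty ,
\]
where $\|\cdot\|_\infty$ is the largest absolute row sum. They gave a graph condition equivalent to $\mu(S)<1$, and a $6\times6$ scrambling matrix which violates it. We show that $\coe$ and $\mu$ are the two extreme graphical seminorms, and that there are very many classes between theirs. Throughout, $n\ge2$ and logarithms are to base two.

\begin{theorem}\label{thm:main}
A submultiplicative consensus seminorm $\nu$ is graphical if and only if
\begin{equation}\label{eq:sandwich}
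\coe(M)\le\nu(M)\le\mu(M),\qquad M\in\mathcal M .
\end{equation}
The number $\gamma(n)$ of contraction classes of such seminorms equals one if and only if $n\le5$, and
\begin{align*}
\log\log\gamma(n)&\ge n^2-3n\log n-O(n),\\
\log\log\gamma(n)&\le n^2-n\log n+O(n).
\end{align*}
\end{theorem}

For comparison, there are at most $2^{2^{n^2}}$ sets of graphs on $n$ vertices altogether. The classes themselves are described, for every $n$, in Theorem~\ref{thm:class}.

Matrices which are not contractions are usually handled by grouping them into products of a fixed length. Let $\mathcal R$ be the set of stochastic matrices with positive diagonals and rooted graphs\footnote{A graph is \emph{rooted} if some vertex, called a root, has a directed path to every other vertex.}. Products of $n-1$ matrices from $\mathcal R$ are scrambling~\cite{CMA,CFN}, but this need not by itself give contraction in other graphical seminorms. A positive column does. El-Hayek, Henzinger and Schmid~\cite{EHS} showed that one appears within $\lceil(1+\sqrt2)n\rceil$ factors, and $\lceil(3n-1)/2\rceil-2$ factors can be needed~\cite{ZSS}. We prove that $n-1$ factors give contraction in every graphical seminorm, which is optimal, and we treat the other standard convergent sets\footnote{A set of stochastic matrices is \emph{convergent} if $S_t\cdots S_1$ tends to a rank one matrix for every sequence taken from a compact subset.} as well. We also answer the closing question of~\cite{OM}: a length independent of the compact convergent set exists exactly when the seminorm is graphical.

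\section{Consensus seminorms}

A \emph{consensus seminorm} is a seminorm $\nu$ on $\mathcal M$ which vanishes exactly on the matrices $\one c$, $c\in\R^{1\times n}$. It is \emph{submultiplicative} if $\nu(M_1M_2)\le\nu(M_1)\nu(M_2)$. From here on, ``graphical seminorm'' means a graphical submultiplicative consensus seminorm. Both $\coe$ and $\mu$ are submultiplicative consensus seminorms~\cite{OLMA}. Taking $c$ to be a row of $M$ shows that $\mu\le2\coe$.

Let $\stoc$ denote the set of $n\times n$ stochastic matrices. The graph of $S\in\stoc$ has an arc from $j$ to $i$ when $s_{ij}>0$, and $N_i(S)=\{j:s_{ij}>0\}$ is the set of \emph{neighbors} of $i$. All graphs below are graphs of stochastic matrices. A graph is thus a list of nonempty sets $N_1,\dots,N_n\subset\nn$. It is \emph{complete} if every $N_i$ equals $\nn$, and \emph{neighbor-shared} if every two of the sets intersect. The \emph{composition} of two graphs is the graph of the product of corresponding matrices.

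The following result contains the first assertion of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:equiv}
For a submultiplicative consensus seminorm $\nu$, the following are equivalent: (a) $\nu$ is graphical; (b) $\nu(S)\le1$ for all $S\in\stoc$; (c) \eqref{eq:sandwich} holds. If they hold, adding arcs to the graph of a contraction preserves contraction.
\end{proposition}

\begin{proof}
That (a) implies (b) is observed in~\cite{OM}: since $\nu(\one\one'/n)=0$, all positive stochastic matrices are contractions, and these are dense in $\stoc$.

Assume (b). If the graph of $S$ contains that of $T$, then $S=\epsilon T+(1-\epsilon)U$ for some $\epsilon\in(0,1)$ and $U\in\stoc$. Hence $\nu(T)<1$ implies $\nu(S)<1$. This proves (a) and the last assertion.

To obtain the upper bound in (c), fix $c$ and let $M-\one c$ have row sums $s$ and $\infty$-norm $r$. Write this matrix as the difference of its positive and negative parts. If their $i$th rows sum to $a_i$ and $b_i$, add $(r-a_i-b_i)/2\ge0$ to the $i$th diagonal entry of both. The two parts now have constant row sums $(r+s)/2$ and $(r-s)/2$, so
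\[
M-\one c=\tfrac{r+s}2S-\tfrac{r-s}2T,\qquad S,T\in\stoc .
\]
As $|s|\le r$, (b) gives $\nu(M)\le r$.

For the lower bound, assume $\coe(M)>0$ and let rows $i,j$ attain it. Let $x\in\{0,1\}^n$ indicate the columns $k$ with $m_{ik}>m_{jk}$. Since the row sums are equal, $x\notin\{0,\one\}$ and $(e_i-e_j)'Mx=\coe(M)$. Put $Z=x(e_i-e_j)'\in\mathcal M$. Then $Z+\one e_j'$ is stochastic and $Z$ is not of the form $\one c$, so $0<\nu(Z)\le1$. Now $ZMZ=\coe(M)Z$ gives $\coe(M)\le\nu(Z)\nu(M)\le\nu(M)$.

Finally, (c) implies (b) because $\mu(S)\le\|S\|_\infty=1$.
\end{proof}

The classification is stated in terms of weighted votes. For a probability vector $y$ on $\nn$, write $y(N)=\sum_{j\in N}y_j$. A graph is a \emph{majority graph} if some $y$ satisfies $y(N_i)>1/2$ for all $i$. For a probability vector $p$, put
\[
q_j=\sum_{i:\,j\in N_i}p_i .
\]
By the minimax theorem,
\begin{equation}\label{eq:val}
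\val(\G):=\max_y\min_i y(N_i)=\min_p\max_j q_j .
\end{equation}
The value of a stochastic matrix means that of its graph. We use the strict complementarity theorem for matrix games~\cite{GT}: there are optimal $y$ and $p$ such that
\begin{equation}\label{eq:strict}
\begin{aligned}
p_i>0&\iff y(N_i)=\val(\G),\\
y_j>0&\iff q_j=\val(\G).
\end{aligned}
\end{equation}

\section{Contraction classes of graphical seminorms}

This section describes all contraction classes and then counts them. Call $y$ a \emph{weak majority} for $\G$ if $y(N_i)\ge1/2$ for all $i$, and call vertex $i$ \emph{tied} if equality holds. A weak majority defines two graphs $\G_y^+$ and $\G_y^-$. In both, each vertex which is not tied has neighbor set $\nn$. A tied vertex $i$ has neighbor set $N_i$ in $\G_y^+$, and $(\supp y)\setminus N_i$ in $\G_y^-$.

\begin{theorem}\label{thm:class}
A set $\mathcal G$ of graphs is the contraction class of a graphical seminorm if and only if the following hold.
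\begin{enumerate}
\item[C1.] $\mathcal G$ contains the complete graph, and all its members are neighbor-shared.
\item[C2.] $\mathcal G$ is closed under adding arcs, and under composition on either side with an arbitrary graph.
\item[C3.] If $y$ is a weak majority for $\G$, and $\G_y^+$ or $\G_y^-$ belongs to $\mathcal G$, then $\G\in\mathcal G$.
\end{enumerate}
\end{theorem}

The proof uses linear functionals which certify that a matrix is not a contraction. A \emph{test} is a matrix $W\in\R^{n\times n}$ with zero column sums such that the numbers $p_i=\max_j|w_{ij}|$ sum to one. Put $\ip WM=\sum_{i,j}w_{ij}m_{ij}$. A test vanishes on the matrices $\one c$, so
\begin{equation}\label{eq:testbound}
|\ip WM|\le\mu(M),\qquad M\in\mathcal M .
\end{equation}
For $T\in\stoc$, we have $\ip WT=1$ if and only if $w_{ij}=p_i$ whenever $t_{ij}>0$. Likewise, $\ip WT=-1$ if and only if $w_{ij}=-p_i$ whenever $t_{ij}>0$.

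Given a graph $\G$ and a probability vector $p$ with all $q_j\le1/2$, define $W(\G,p)$ by
\[
w_{ij}=\begin{cases}p_i,& j\in N_i,\\ -p_i\,q_j/(1-q_j),& j\notin N_i .\end{cases}
\]
This is a test. For $W=W(\G,p)$ and $T\in\stoc$, the equality $\ip WT=1$ is equivalent to
\begin{equation}\label{eq:plus}
N_i(T)\subset N_i\quad\text{whenever }p_i>0,
\end{equation}
and $\ip WT=-1$ is equivalent to
\begin{equation}\label{eq:minus}
N_i(T)\subset\{j:q_j=\tfrac12\}\setminus N_i\quad\text{whenever }p_i>0 .
\end{equation}

The next lemma, proved in the appendix, turns any finite set of tests into a submultiplicative seminorm.

\begin{lemma}\label{lem:realize}
Let $\mathcal W$ be a finite set of tests. There is a graphical seminorm in which $S\in\stoc$ is a contraction if and only if $S$ is scrambling and
\begin{equation}\label{eq:pass}
|\ip W{ASB}|<1\quad\text{for all }W\in\mathcal W,\ A,B\in\stoc .
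\end{equation}
\end{lemma}

\textit{Proof of Theorem~\ref{thm:class}:}
Let $\mathcal G$ be the class of a graphical seminorm $\nu$. Conditions C1 and C2 follow from Proposition~\ref{prop:equiv} and submultiplicativity. To prove C3, let $y$ be a weak majority for some $\G\notin\mathcal G$, and let $S$ have graph $\G$. Then $\nu(S)=1$. By the Hahn--Banach theorem there is a linear functional $\phi$ on $\mathcal M$ with $\phi(S)=1$ and $|\phi(M)|\le\nu(M)\le\|M\|_\infty$.

Extend $\phi$ to $\R^{n\times n}$, keeping the bound by $\|M\|_\infty$, and write it as $\ip W\cdot$. The numbers $p_i=\max_j|w_{ij}|$ sum to at most one, and the columns of $W$ sum to zero because $\phi(\one c)=0$. Since $\phi(S)=1$, the matrix $W$ is a test and $w_{ij}=p_i$ for $j\in N_i$. Therefore
\[
0=\sum_{i,j}w_{ij}y_j\ \ge\ \sum_ip_i\bigl(2y(N_i)-1\bigr)\ \ge\ 0 .
\]
Equality forces $p_i=0$ when $i$ is not tied, and $w_{ij}=-p_i$ for $j\in(\supp y)\setminus N_i$. Thus $\phi(T)=\pm1$ when $T$ has graph $\G_y^\pm$. Then $\nu(T)\ge1$, so neither graph is in $\mathcal G$.

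Conversely, assume C1--C3. For each $\G\notin\mathcal G$ we choose a test $W_\G=W(\G,p)$ such that $|\ip{W_\G}T|<1$ whenever the graph of $T$ is in $\mathcal G$. The case $\val(\G)>1/2$ cannot occur, since an optimal $y$ would make $\G_y^+$ complete, and C1 and C3 would give $\G\in\mathcal G$.

If $\val(\G)<1/2$, perturb an optimal $p$ so that all $p_i>0$ and still all $q_j<1/2$. Then \eqref{eq:minus} is impossible, and \eqref{eq:plus} says that the graph of $T$ is contained in $\G$. By C2, no such graph is in $\mathcal G$.

If $\val(\G)=1/2$, take $y$ and $p$ as in \eqref{eq:strict}. Now \eqref{eq:plus} says that the graph of $T$ is contained in $\G_y^+$, and \eqref{eq:minus} says that it is contained in $\G_y^-$. By C3 and C2, no such graph is in $\mathcal G$.

Apply Lemma~\ref{lem:realize} to the tests $W_\G$, $\G\notin\mathcal G$. If the graph of $S$ is in $\mathcal G$, then $S$ is scrambling and the graph of every $ASB$ is in $\mathcal G$, so $S$ is a contraction. If its graph is $\G\notin\mathcal G$, then $\ip{W_\G}S=1$, so it is not. \hspace*{\fill}~\QED

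\begin{corollary}\label{cor:majority}
A stochastic matrix is a contraction in every graphical seminorm if and only if its graph is a majority graph.
\end{corollary}

\begin{proof}
By C1 and C3, every class contains all majority graphs. If $\val(S)\le1/2$, then \eqref{eq:testbound} and \eqref{eq:plus}, with an optimal $p$, give $\mu(S)=1$.
\end{proof}

\begin{remark}
That the class of $\mu$ consists of the majority graphs is Proposition~3 of~\cite{OLMA}. Corollary~\ref{cor:majority} shows that no class is smaller. For example, when $n\ge3$ no graphical seminorm tests for a positive column, because $N_i=\nn\setminus\{i\}$ defines a majority graph.
\end{remark}

\subsection{The number of contraction classes}

Call a $d\times d$ matrix of zeros and ones \emph{balanced} if all its row and column sums equal $d/2$. The following estimate is proved in the appendix.

\begin{lemma}\label{lem:balanced}
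For even $d\ge6$, there are at least $2^{d^2-4d}(2d)^{-d}$ nonsingular balanced $d\times d$ matrices.
\end{lemma}

\textit{Proof of Theorem~\ref{thm:main}:}
Only the statements about $\gamma(n)$ remain. By C1 and Corollary~\ref{cor:majority}, $\gamma(n)=1$ if and only if every neighbor-shared graph is a majority graph.

For $n\le5$ this is a classical fact about simple games~\cite{vNM}, and the proof is short. Regard the $N_i$ as subsets of $\{1,\dots,5\}$; any weight placed outside $\nn$ can be discarded afterwards. If some $N_i$ is a singleton, put all the weight on its element. Otherwise, the two-element sets among the $N_i$ form a triangle, or a star with $s\in\{0,\dots,4\}$ leaves. In the first case each $N_i$ contains two vertices of the triangle, so equal weights on the triangle work. In the second case give weight $s+1$ to the center, $2$ to each leaf, and $1$ to every other point, for a total of $2s+5$. Each $N_i$ is an edge of the star, or has at least three elements and contains the center or all the leaves. In each case its weight is at least $s+3$.

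For $n\ge6$, let $N_1,\dots,N_4$ be
\[
\{1,2,3\},\quad\{1,4,5\},\quad\{2,4,6\},\quad\{3,5,6\},
\]
which come from the example in~\cite{OLMA}, and let $N_i=\nn$ for $i>4$. This graph is neighbor-shared. The uniform $p$ on its first four vertices has all $q_j\le1/2$, so it is not a majority graph.

By C2, membership in a class depends only on the multiset $\{N_1,\dots,N_n\}$. Hence $\log\gamma(n)\le(2^n+n)^n/n!$, which gives the upper bound.

For the lower bound, let $n\ge7$, let $d$ be the even one of $n-1$ and $n-2$, and put $\dd=\{1,\dots,d\}$. Let $X$ be a nonsingular balanced $d\times d$ matrix, and view its rows as sets $X_i\subset\dd$. Two rows are disjoint only if they sum to $\one'$. By nonsingularity, there is at most one such pair. Define $\G_X$ by $N_i=X_i$ for $i\le d$ and $N_i=\nn$ for $i>d$, except that $d+1$ is added to both sets of the disjoint pair if there is one. Then $\G_X$ is neighbor-shared. The uniform $p$ on $\dd$ has $q_j=1/2$ for $j\le d$, and $q_j\le2/d<1/2$ for $j>d$. Put $W_X=W(\G_X,p)$.

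The matrix $\one\one'-X$ is also balanced. It is nonsingular because it has eigenvalue $d/2$ on $\one$ and equals $-X$ on the invariant subspace $\one^\perp$. Call $Z$ \emph{equivalent} to $X$ if it arises from $X$ or $\one\one'-X$ by permuting rows and columns.

We claim that if $Z$ is nonsingular and balanced, $S$ has graph $\G_Z$, and $|\ip{W_X}{ASB}|=1$ for some $A,B\in\stoc$, then $Z$ is equivalent to $X$. Choose maps $f,g:\nn\to\nn$ with $a_{if(i)}>0$ and $b_{jg(j)}>0$ for all $i,j$. Then $g(N_{f(i)}(S))\subset N_i(ASB)$. By \eqref{eq:plus} and \eqref{eq:minus},
\[
g\bigl(N_{f(i)}(S)\bigr)\subset V_i,\qquad i\in\dd,
\]
where either $V_i=N_i(\G_X)$ for all $i\in\dd$, or $V_i=\dd\setminus X_i$ for all $i\in\dd$. The sets $V_i\cap\dd$ are the rows of a matrix $\tilde X\in\{X,\one\one'-X\}$. Each $j\le d$ lies in exactly $d/2$ of the $V_i$, and each $j>d$ lies in fewer.

Let $y$ be the image under $g$ of the uniform distribution on $\dd$. Then
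\begin{equation}\label{eq:rigid}
y(V_i)\ge\frac{|N_{f(i)}(S)\cap\dd|}{d}\ge\frac12,\qquad i\in\dd,
\end{equation}
while $\sum_{i\in\dd}y(V_i)\le d/2$. So equality holds throughout \eqref{eq:rigid}, and $y$ is supported on $\dd$. As a vector on $\dd$ it satisfies $\tilde Xy=\one/2$. By nonsingularity $y$ is uniform, so $g$ permutes $\dd$. Equality in \eqref{eq:rigid} also gives $f(i)\le d$, and hence $g(Z_{f(i)})=\tilde X_i$. The rows of $\tilde X$ are distinct, so $f$ permutes $\dd$. This proves the claim.

Choose one representative from each equivalence class. For any set $\mathcal X$ of representatives, apply Lemma~\ref{lem:realize} to $\{W_X:X\in\mathcal X\}$. By the claim and \eqref{eq:plus}, the graph $\G_Z$ of a representative $Z$ is in the resulting class if and only if $Z\notin\mathcal X$. Distinct sets $\mathcal X$ therefore give distinct contraction classes. An equivalence class has at most $2(d!)^2$ members, so Lemma~\ref{lem:balanced} yields
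\[
\log\gamma(n)\ge\frac{2^{d^2-4d}(2d)^{-d}}{2(d!)^2}\ge2^{n^2-3n\log n-O(n)} .
\]
\hspace*{\fill}~\QED

\section{Contraction of finite products}

This section shows that graphical seminorms differ little in the number of factors they need. For $\mathcal C\subset\stoc$, let $k_\nu(\mathcal C)$ be the least $k\ge1$ such that every product of $k$ matrices from $\mathcal C$ is a contraction in $\nu$. If $\nu$ is graphical, all longer products are then contractions too.

Besides $\mathcal R$, we consider the set $\mathcal S$ of scrambling matrices, the set $\mathcal D$ of doubly stochastic matrices with positive diagonals and weakly connected graphs, and the set $\mathcal K$ of Sarymsakov matrices. Writing $N(U)=\bigcup_{i\in U}N_i$, a stochastic matrix is in $\mathcal K$ if
\[
|N(U)|+|N(V)|>|U|+|V|
\]
for all nonempty $U,V\subset\nn$ with $N(U)\cap N(V)=\emptyset$. It is known that $\mathcal D\subset\mathcal R\subset\mathcal K$ and that $k_{\coe}(\mathcal K)=n-1$; see~\cite{OM,Xia}.

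\begin{theorem}\label{thm:length}
For every graphical seminorm $\nu$,
\begin{gather*}
k_\nu(\mathcal R)=n-1,\qquad k_\nu(\mathcal D)=\lfloor n/2\rfloor,\\
n-1\le k_\nu(\mathcal K)\le2n-3,\\
k_\nu(\mathcal S)\le\lfloor\log\log n\rfloor+1 .
\end{gather*}
Moreover, $k_\mu(\mathcal S)\ge\lfloor\log\log n\rfloor$.
\end{theorem}

The upper bounds for $\mathcal K$ and $\mathcal S$ use a lemma whose proof is in the appendix. It adapts the doubling and counting argument by which F\"ugger, Nowak and Winkler~\cite{FNW} obtained a positive column from $O(\log\log n)$ scrambling matrices with positive diagonals.

\begin{lemma}\label{lem:double}
Let $Q_1,\dots,Q_h\in\stoc$, and let $L_1,\dots,L_h$ be positive integers such that $Q_t$ has no $L_t+1$ pairwise orthogonal rows. Then
\[
n\,\val(Q_1\cdots Q_h)^{2^h}\ge\prod_{t=1}^hL_t^{-2^{h-t}} .
\]
\end{lemma}

\textit{Proof of Theorem~\ref{thm:length}:}
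By Corollary~\ref{cor:majority}, for each upper bound it suffices to show that the product has value greater than $1/2$. For a product $S_1\cdots S_k$, put $B_i(0)=\{i\}$ and $B_i(t)=N_i(S_1\cdots S_t)$. Thus $B_i(t)$ is the union of the sets $N_j(S_t)$ over $j\in B_i(t-1)$.

\emph{The set $\mathcal R$.} Let $v=\val(S_1\cdots S_k)$, and let $p$ attain the minimum in \eqref{eq:val}. The diagonals are positive, so $B_i(t-1)\subset B_i(t)$. Consequently, for all $j$ and $t$, the indices $i$ with $j\in B_i(t)$ have total $p$-weight at most $v$. Let $r$ be a root of the graph of $S_t$. If $r\notin B_i(t-1)$, a path from $r$ to $i$ must enter $B_i(t-1)$, so $B_i(t)$ is strictly larger (this step is Lemma~3.2 of~\cite{EHS}). Hence $\sum_ip_i|B_i(t)|$ increases by at least $1-v$ at each step. It starts at $1$ and ends at $\sum_jq_j\le nv$. Therefore $1+k(1-v)\le nv$, that is,
\begin{equation}\label{eq:rooted}
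\val(S_1\cdots S_k)\ge\frac{k+1}{n+k}.
\end{equation}
This exceeds $1/2$ for $k=n-1$. For the lower bound, let $S$ have $N_1=\{1\}$ and $N_i=\{i-1,i\}$ for $i>1$. Rows $1$ and $n$ of $S^{n-2}$ are orthogonal, so this matrix is not a contraction. The same example gives the lower bound for $\mathcal K$.

\emph{The set $\mathcal D$.} A weakly connected graph of a doubly stochastic matrix is strongly connected. So every vertex is a root, and $|B_i(k)|\ge\min\{n,k+1\}$. For $k=\lfloor n/2\rfloor$, the uniform $y$ gives every $B_i(k)$ weight above $1/2$. For smaller $k$, rows $1$ and $n$ of the $k$th power of a tridiagonal member of $\mathcal D$ are orthogonal.

\emph{The set $\mathcal K$.} Let $1\le L\le n-1$ and $s=\lfloor(n-1)/L\rfloor$. We claim that a product of $s$ matrices from $\mathcal K$ has no $L+1$ pairwise orthogonal rows. Otherwise, the $L+1$ corresponding sets $B_i(t)$ are pairwise disjoint for every $t\le s$, since sets which intersect continue to do so. At each step their sizes change by integers $\delta_i$ with $\delta_i+\delta_j\ge1$ for $i\ne j$. Either all $\delta_i\ge1$, or one equals $-a\le0$ and the others are at least $a+1$. In both cases $\sum_i\delta_i\ge L$. Hence $n\ge L+1+sL$, contradicting the choice of $s$.

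Now put $h=\lfloor\log n\rfloor$ and $L_t=2^{t-1}$ for $t=1,\dots,h$. Let $Q_t$ be a block of $\lfloor(n-1)/L_t\rfloor$ consecutive factors. The blocks contain fewer than $2(n-1)$ factors in total. Since $\sum_{t=1}^h(t-1)2^{h-t}=2^h-h-1$, Lemma~\ref{lem:double} gives
\[
\bigl(2\val(Q_1\cdots Q_h)\bigr)^{2^h}\ge\frac{2^{h+1}}n>1 .
\]

\emph{The set $\mathcal S$.} By Lemma~\ref{lem:double} with all $L_t=1$, a product of $h$ scrambling matrices has value at least $n^{-1/2^h}$. This exceeds $1/2$ when $2^h>\log n$.

For the last assertion, put $k=\lfloor\log\log n\rfloor-1$. We may assume $k\ge1$. A set $\Omega$ with $2^{k+1}$ elements has at most $n$ subsets; identify them with distinct vertices. For $t=1,\dots,k$, let the row of $S_t$ indexed by a subset of size $2^{t-1}$ be supported on its supersets of size $2^t$, and let all other rows be positive. Each $S_t$ is scrambling. In $S_1\cdots S_k$, the row of a singleton is supported on its supersets of size $|\Omega|/2$. The uniform $p$ on singletons thus has all $q_j\le1/2$, so $\mu(S_1\cdots S_k)=1$. \hspace*{\fill}~\QED

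\begin{remark}
Inequality \eqref{eq:rooted} also gives a rate. Let $P$ be a product of $n-1$ matrices from $\mathcal R$ whose positive entries are at least $\alpha$, and let $y$ be optimal for $P$. The positive entries of $P$ are at least $\alpha^{n-1}$. Hence, in every graphical seminorm,
\[
\nu(P)\le\|P-\alpha^{n-1}\one y'\|_\infty\le1-\frac{\alpha^{n-1}}{2n-1}.
\]
\end{remark}

\begin{corollary}\label{cor:uniform}
A submultiplicative consensus seminorm $\nu$ is graphical if and only if there is a number $k$ such that, for every compact convergent set $\mathcal C$, all products of $k$ matrices from $\mathcal C$ are contractions in $\nu$.
\end{corollary}

\begin{proof}
By a result of Wolfowitz~\cite{Wol}, there is a number $w$, depending only on $n$, such that every product of $w$ matrices from a convergent set is scrambling. If $\nu$ is graphical, Theorem~\ref{thm:length} shows that $k=w(\lfloor\log\log n\rfloor+1)$ works.

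Conversely, suppose $k$ works. For $S\in\stoc$ and $\epsilon\in(0,1)$, put $S_\epsilon=(1-\epsilon)S+\epsilon\one\one'/n$, and define $I_\epsilon$ likewise. These two positive matrices form a compact convergent set, so $\nu(S_\epsilon I_\epsilon^{k-1})<1$. Letting $\epsilon\to0$ gives $\nu(S)\le1$, and Proposition~\ref{prop:equiv} applies.
\end{proof}

For example, the seminorm $\min_c\|M-\one c\|_2$ takes the value $\sqrt{2(n-1)/n}$ at the stochastic matrix with rows $e_1',\dots,e_1',e_2'$. For $n\ge3$ it therefore has no such $k$.

\section{CONCLUSIONS}

The graphical seminorms were shown to be the submultiplicative consensus seminorms between $\coe$ and $\mu$, and their contraction classes were characterized and counted. In particular, no graphical seminorm gives a smaller bound on any matrix than the coefficient of ergodicity. Although the classes are doubly exponentially many, all of them require the same product lengths on $\mathcal R$ and on $\mathcal D$.

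Two quantities are left undetermined. For Sarymsakov matrices, $k_\mu(\mathcal K)$ was located only within a factor of two, and we do not know whether it equals $n-1$. The coefficient of $n\log n$ in Theorem~\ref{thm:main} is also open. It would be of interest as well to classify the seminorms which are required to be graphical only on doubly stochastic matrices.

\section*{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:realize}}

The construction is a weighted version of the norm associated with a bounded semigroup~\cite{RS}. Call $S\in\stoc$ \emph{admissible} if it is scrambling and satisfies \eqref{eq:pass}. Whether $|\ip WT|=1$ depends only on the graph of $T\in\stoc$, so admissibility depends only on the graph of $S$. Let $\mathcal F$ be a finite set containing one matrix for each admissible graph. It is nonempty because $\one\one'/n$ is admissible.

Put $\tau=\max_{F\in\mathcal F}\coe(F)<1$. By compactness of $\stoc$, there is $\theta\in(0,1)$ with $|\ip W{AFB}|\le\theta$ for all $W\in\mathcal W$, $F\in\mathcal F$ and $A,B\in\stoc$. Choose $\lambda_0\in(\tau,1)$ and $m_0\ge1$ such that $2\tau^m\le\lambda_0^m$ for $m>m_0$. Then $\lambda=\max\{\lambda_0,\theta^{1/m_0}\}<1$ satisfies
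\begin{equation}\label{eq:lambda}
\min\{\theta,2\tau^m\}\le\lambda^m,\qquad m\ge1 .
\end{equation}

Let $\mathcal P_0=\stoc$. For $m\ge1$, let $\mathcal P_m$ consist of the products $A_0F_1A_1\cdots F_mA_m$ with $A_l\in\stoc$ and $F_l\in\mathcal F$. Define
\[
\nu(M)=\inf\sum_l|a_l|\lambda^{m_l},
\]
where the infimum is over all finite representations
\[
M=\one c+\sum_la_lP_l,\qquad a_l\in\R,\quad P_l\in\mathcal P_{m_l}.
\]
Since $\stoc$ spans $\mathcal M$, this is a finite seminorm which vanishes on the matrices $\one c$. These matrices form a two-sided ideal of $\mathcal M$, and $\mathcal P_m\mathcal P_{m'}\subset\mathcal P_{m+m'}$. Multiplying two representations therefore shows that $\nu$ is submultiplicative.

For $P\in\mathcal P_m$ we have $\coe(P)\le\lambda^m$. Hence $\coe\le\nu$, and $\nu$ is a consensus seminorm. Clearly $\nu\le1$ on $\stoc$, so $\nu$ is graphical by Proposition~\ref{prop:equiv}. Since $\nu\le\lambda$ on $\mathcal F$, every admissible matrix is a contraction.

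Let $W\in\mathcal W$ and $P\in\mathcal P_m$ with $m\ge1$. Then $|\ip WP|\le\theta$, and also $|\ip WP|\le\mu(P)\le2\tau^m$. By \eqref{eq:lambda}, $|\ip WP|\le\lambda^m$, and this holds for $m=0$ too. Hence $|\ip WM|\le\nu(M)$ for all $M\in\mathcal M$. If $S$ is not admissible, then either $\nu(S)\ge\coe(S)=1$, or
\[
\nu(S)\ge\nu(ASB)\ge|\ip W{ASB}|=1
\]
for some $W\in\mathcal W$ and $A,B\in\stoc$. \hspace*{\fill}~\QED

\subsection{Proof of Lemma~\ref{lem:balanced}}

The map $X\mapsto E=2X-\one\one'$ identifies balanced matrices with $\pm1$ matrices having zero row and column sums. The matrix $X$ is nonsingular if and only if the restriction of $E$ to $\one^\perp$ is.

Put $u_i=e_i-e_{i+1}$ for $i=1,\dots,d-1$, and let $\pi$ be the permutation with successive values $2,4,\dots,d-2,1,3,\dots,d-1$. Consecutive values differ by at least two, so the matrices $u_iu_{\pi(i)}'$ are supported on pairwise disjoint $2\times2$ blocks. Call the other $d^2-4(d-1)$ positions \emph{free}. Each row and column has a positive even number of free positions.

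Consider the matrices $E_0$ which are $\pm1$ at free positions, are zero elsewhere, and have zero row and column sums. They correspond to the Eulerian orientations of the bipartite graph whose edges are the free positions. If its degrees are $d_x$, Schrijver's bound~\cite{Sch} says that the number of these orientations is at least
\[
\prod_x2^{-d_x/2}\binom{d_x}{d_x/2}\ge\prod_x\frac{2^{d_x/2}}{\sqrt{2d}}\ge2^{d^2-4d}(2d)^{-d}.
\]
To see the bound, pair up the edges at each vertex, which can be done in $\prod_x(d_x-1)!!$ ways. Each such choice splits the edges into closed trails, so it admits an orientation in which every pair has one incoming and one outgoing edge. Each Eulerian orientation is admitted by exactly $\prod_x(d_x/2)!$ choices.

For each $E_0$, put
\[
E(t)=E_0+\sum_{i=1}^{d-1}t_i\,u_iu_{\pi(i)}' .
\]
The determinant of $E(t)$ on $\one^\perp$ is affine in each $t_i$. Its coefficient of $t_1\cdots t_{d-1}$ is nonzero, because the $u_i$ form a basis of $\one^\perp$. A nonzero polynomial which is affine in each variable cannot vanish on all of $\{-1,1\}^{d-1}$. So every $E_0$ extends to a $\pm1$ matrix with zero row and column sums which is nonsingular on $\one^\perp$. Different $E_0$ have different extensions. \hspace*{\fill}~\QED

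\subsection{Proof of Lemma~\ref{lem:double}}

We use the Motzkin--Straus theorem~\cite{MS}: in an undirected graph without loops and with no clique of size $L+1$, two independent identically distributed vertices are adjacent with probability at most $1-1/L$. In particular, two such rows of $Q_t$ have intersecting supports with probability at least $1/L_t$.

Let $p$ attain the minimum in \eqref{eq:val} for $Q_1\cdots Q_h$. Draw $2^t$ indices $i$ independently from $p$, and let $\rho_t$ be the probability that their sets $N_i(Q_1\cdots Q_t)$ have a common element. Thus $\rho_0=1$.

For $t\ge1$, split the indices into two equal halves. With probability $\rho_{t-1}^2$, each half has a common element for the product $Q_1\cdots Q_{t-1}$. Conditioned on this event, the least such elements $a$ and $b$ are independent and identically distributed. Any element of $N_a(Q_t)\cap N_b(Q_t)$ is common to all $2^t$ sets $N_i(Q_1\cdots Q_t)$. Hence $\rho_t\ge\rho_{t-1}^2/L_t$. Iterating this inequality and taking a union bound over the common element gives
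\[
\prod_{t=1}^hL_t^{-2^{h-t}}\le\rho_h\le\sum_jq_j^{2^h}\le n\,\val(Q_1\cdots Q_h)^{2^h}.
\]
\hspace*{\fill}~\QED

\end{document}
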